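# A Short Proof of the $\sqrt{bN}$ Bound for Sufficient Selection on Randomly Ordered Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient selection finds the $b$'th greatest entry of the sum of two sorted vectors of length $N$ by reading only the top of each. Huang and Jebara (2011) state that, when the two sort orders are independent and uniformly random, its expected cost is $\sqrt{bN}$ elements per vector. This article gives a short proof of that bound under the same assumption. We insert one extra element into both orders and compute, in two ways, the probability that it is among the first $b$ elements to be read twice. The result is an exact identity, which shows that the expected number of reads per vector is at most $\sqrt{bN}$ for all $1\le b\le N$. For the stopping rule used in their analysis, the same construction gives the lower bound $\sqrt{b/(b+1)}\sqrt{bN}-1/8$.

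## 1 INTRODUCTION

Belief propagation for maximum weight $b$-matching repeatedly selects the greatest few entries of a sum of two vectors, one of weights and one of messages. Huang and Jebara (2011) accelerate this step by reading both vectors in decreasing order. The reading can stop once $b$ indices have appeared in both. Their main theorem (Theorem 1 there) puts the expected depth of this scan at $\sqrt{bN}$ when the two orders are independently random.

Their argument observes that two prefixes of length $k$ share $k^2/N$ indices on average, and solves $k^2/N=b$. This finds the depth at which the expected overlap is $b$, whereas the theorem concerns the expected depth at which the overlap reaches $b$. The two quantities differ, and the theorem cannot be a literal equality, since the expected depth is rational. The usual way to close such a gap is to bound the lower tail of the overlap at each depth and sum over depths, at the price of a constant factor or an error term.

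This article works directly at the random stopping time. One symmetry argument proves the upper bound $\sqrt{bN}$, with constant one, for independent uniform orders. It uses no formula for the distribution of the overlap, no tail bound and no sum over depths. A separate short argument shows that this bound on the scan is tight within a constant factor for every $b$, and asymptotically exact as $b$ grows.

**Related Work.** The scan is the two-list case of the algorithm of Fagin (1999), who proved that on independent lists its cost is $O(\sqrt{bN})$ with arbitrarily high probability. Fagin et al. (2003) study the threshold algorithm, whose stopping test is the kind implemented by Huang and Jebara, and show that it never stops later than Fagin's algorithm. Claim 1 below repeats these authors' correctness arguments. McAuley and Caetano (2009) use such a scan for max-product message passing and prove the expected bound $O(\sqrt N)$ for $b=1$.

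Adding one random element and appealing to symmetry is a classical device. It underlies backwards analysis (Seidel, 1993), the sampling lemma of Gärtner and Welzl (2001), and the rank argument of conformal prediction (Vovk et al., 2005). The contribution here is its application to the scan, where the extra element causes a delay of exactly two steps. We have not found this proof, or identity (1) below, in earlier work.

**Outline.** Section 2 describes the scan and contains the proofs. Section 3 checks the formulas on small cases and gives an adversarial example. Section 4 closes with a discussion.

## 2 ALGORITHM DESCRIPTION

We first fix the problem and the cost measure, then verify correctness and analyze the running time.

### 2.1 Selection from a Sum

The input consists of vectors $w,\beta\in\mathbb R^N$, an integer $1\le b\le N$, and two lists $u_1,\dots,u_N$ and $v_1,\dots,v_N$ of the indices $1,\dots,N$, sorted so that
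$$w_{u_1}\ge\dots\ge w_{u_N},\qquad \beta_{v_1}\ge\dots\ge\beta_{v_N}.$$
The task is to find the $b$'th greatest of the sums $w_i+\beta_i$.

We say the orders are *independently random* if $u$ and $v$ are independent uniform permutations. Renaming the indices does not affect the cost defined below, so it is equally sufficient that $v$ be uniform given $u$.

### 2.2 Sufficient Selection

The scan reads one index per step, in the order
$$u_1,\ v_1,\ u_2,\ v_2,\ \dots$$
After $t$ steps it has read the first $\lceil t/2\rceil$ entries of $u$ and the first $\lfloor t/2\rfloor$ entries of $v$. An index *completes* at the step where it is read for the second time, so distinct indices complete at distinct steps. The scan stops when the $b$'th index completes, and returns the $b$'th greatest sum among the indices read.

Let $R$ be the stopping step, and let
$$K=R/2$$
be the number of elements read per vector. Then $b\le K\le N$, because $b$ indices have been read twice. The number of distinct sums evaluated is $2K-b$. The quantity $k$ in Huang and Jebara's proof counts whole rounds of two steps, and equals $\lceil K\rceil\le K+1/2$.

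Their implementation uses a *threshold test* instead. It stops once $b$ of the sums seen are at least the last $w$ value read from $u$ plus the last $\beta$ value read from $v$.

### 2.3 Analysis

**Claim 1.** *The scan returns the $b$'th greatest sum. The threshold test is also correct, and it is satisfied at every step from $R$ onward.*

*Proof.* Let $\theta$ be the current threshold. Because the lists are sorted, every unread index has sum at most $\theta$, and every completed index has sum at least $\theta$. Once $b$ sums seen are at least $\theta$, the unread sums cannot change the $b$'th greatest value. From step $R$ onward, the completed indices supply $b$ such sums. □

Upper bounds on $K$ therefore apply to both stopping rules. We now prove the main theorem.

**Theorem 1.** *If the orders are independently random, then for all $1\le b\le N$,*
$$\mathbb E[K]\le\sqrt{bN}.$$
*More precisely, the quantity $Q=\lceil (R+1)/2\rceil\,\lfloor (R+1)/2\rfloor$ satisfies*
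$$\mathbb E[Q]=b(N+1).\tag{1}$$

*Proof.* Insert an extra index $0$ at position $r$ of $u$ and position $s$ of $v$, where $r$ and $s$ are uniform on $\{1,\dots,N+1\}$ and independent of each other and of the lists. The extended lists are independent uniform orders of $N+1$ indices. Scan them to the end, and let $G$ be the event that $0$ is among the first $b$ indices to complete. By symmetry,
$$\Pr(G)=\frac{b}{N+1}.$$

Now fix $u$ and $v$, and suppose $0$ completes at step $t$. Deleting $0$ from the two prefixes read by then shortens each by one, which leaves exactly the prefixes that the original scan has read after $t-2$ steps. So $G$ occurs if and only if the original scan has fewer than $b$ completed indices after $t-2$ steps, that is, if and only if $t\le R+1$. This says that $0$ lies in both prefixes read in the first $R+1$ steps:
$$r\le\lceil (R+1)/2\rceil\quad\text{and}\quad s\le\lfloor (R+1)/2\rfloor .$$
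Both limits are at most $N+1$, so
$$\Pr(G\mid u,v)=\frac{Q}{(N+1)^2}.\tag{2}$$
Taking expectations gives (1).

Finally, $Q$ equals $K^2+K$ for even $R$ and $K^2+K+1/4$ for odd $R$. Since $K\ge b$, we have $Q\ge K^2+b$, and hence
$$\mathbb E[K]^2\le\mathbb E[K^2]\le\mathbb E[Q]-b=bN.\qquad\square$$

This completes the proof of the running time bound. In particular, under either stopping rule, the expected number of whole rounds is at most $\sqrt{bN}+1/2$, and the expected number of distinct sums evaluated up to step $R$ is at most $2\sqrt{bN}-b$.

The next statement shows in what sense the cost of the scan *is* $\sqrt{bN}$. It concerns the rule that waits for $b$ completed indices, since the threshold test may stop sooner.

**Proposition 1.** *If the orders are independently random, then for all $1\le b\le N$,*
$$\mathbb E[K]\ \ge\ b\sqrt{\frac{N+1}{b+1}}-\frac18\ \ge\ \sqrt{\frac{b}{b+1}}\,\sqrt{bN}-\frac18 .$$

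*Proof.* Keep the extended lists, and let $2K^+$ be the step at which their $(b+1)$'th index completes. Once $0$ has completed, the extended scan runs two steps behind the original scan and has one more completed index. On $G$ this holds from step $R+1$ onward, so $K^+=K+1$ on $G$.

Renaming indices leaves $K^+$ unchanged, so symmetry gives $\mathbb E[K^+\mathbf 1_G]=\frac{b}{N+1}\mathbb E[K^+]$. By (2), the left side equals $\mathbb E[Q(K+1)]/(N+1)^2$. Applying Theorem 1 with parameters $b+1$ and $N+1$, we obtain
$$\mathbb E[Q(K+1)]=b(N+1)\,\mathbb E[K^+]\le b(N+1)\sqrt{(b+1)(N+1)}.$$
Also $Q/(K+1)\le K+1/8$, because $Q\le K(K+1)+1/4$ and $K\ge1$. By (1) and the Cauchy–Schwarz inequality,
$$b^2(N+1)^2\le\mathbb E[Q(K+1)]\;\mathbb E\!\left[\frac{Q}{K+1}\right]\le b(N+1)\sqrt{(b+1)(N+1)}\left(\mathbb E[K]+\frac18\right).$$
Rearranging proves the proposition. □

We finish with the consequence for bipartite $b$-matching on $N$ nodes. Suppose each node $j$ has a target degree $b_j\le b$ and more than $b_j$ candidate neighbors. In the update of Huang and Jebara (2011), each node $k$ holds $b_k$ selected neighbors and two messages $\alpha_k\le\alpha'_k$ (their $\alpha_k$ and $\beta_k$). The belief in row $j$ for candidate $k$ is $W_{jk}+\alpha'_k$ if $k$ has selected $j$, and $W_{jk}+\alpha_k$ otherwise. An iteration must find the $b_j+1$ greatest beliefs in each row $j$.

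**Corollary 1.** *Suppose weights can be looked up in constant time and each row's weights have been fully sorted. Suppose also that, in each iteration and each row, the orders of the weights and of the $\alpha$ messages are independently random. Then an iteration can be performed in expected time $O(N\sqrt{bN})$. For constant $b$, a run of $O(N)$ iterations takes expected time $O(N^{2.5})$, including the initial sorting.*

*Proof.* Sort the $\alpha$ messages on each side of the graph, and list for each $j$ the set $F_j$ of nodes that selected $j$. This takes $O(N\log N+bN)$ time, and $\sum_j|F_j|\le bN$.

In row $j$, scan the weights and the $\alpha$ messages until $b_j+1$ indices complete. Evaluate the beliefs of all indices read and of all indices in $F_j$. Any other candidate $k$ satisfies $W_{jk}+\alpha_k\le W_{ji}+\alpha_i$ for every completed $i$. The left side is the belief for $k$, and the right side is at most the belief for $i$. So the $b_j+1$ greatest beliefs can be chosen among those evaluated.

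By Theorem 1 and linear-time selection (Blum et al., 1973), row $j$ costs $O(\sqrt{bN}+|F_j|)$ in expectation. Summing over rows gives the bound per iteration. The initial sorting takes $O(N^2\log N)$ time. □

Huang and Jebara describe both sorting by $\alpha$ and sorting by $\alpha'$. They implement the latter and state their corollary with the randomness assumption on $\alpha'$. Corollary 1 covers only sorting by $\alpha$. When the lists are sorted by $\alpha'$, the scanned sums are merely upper bounds on most beliefs, so Theorem 1 does not apply directly.

## 3 EXAMPLES

### 3.1 Small Random Instances

The following cases can be enumerated by hand. Each agrees with (1), and the last shows that the upper bound in Theorem 1 is attained.

| $N$ | $b$ | Distribution of $R$ | $\mathbb E[Q]$ | $\mathbb E[K]$ | $\sqrt{bN}$ |
|---|---|---|---|---|---|
| 2 | 1 | uniform on $\{2,3\}$ | 3 | $5/4$ | 1.41… |
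| 3 | 1 | uniform on $\{2,3,4\}$ | 4 | $3/2$ | 1.73… |
| 3 | 2 | 4 with probability $1/3$, otherwise 5 | 8 | $7/3$ | 2.44… |
| $N$ | $N$ | always $2N$ | $N(N+1)$ | $N$ | $N$ |

In the first case, the expected number of whole rounds is $3/2>\sqrt2$. The bound $\sqrt{bN}$ therefore needs a rounding correction if a half-finished round is charged in full.

### 3.2 An Adversarial Instance

If $v$ is the reverse of $u$, the two prefixes share $\max(0,t-N)$ indices after $t$ steps. Then $K=(N+b)/2$, so some assumption on the orders is necessary.

## 4 DISCUSSION

For independently random orders, the $\sqrt{bN}$ bound follows from counting the positions at which one extra index would be among the first $b$ to complete. Their number is the area $Q$ of a nearly square rectangle with sides about $K$, and symmetry fixes the mean area at $b(N+1)$. Identity (1) is thus an exact counterpart, at the stopping time, of the equation $k^2=bN$ in the original argument.

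The analysis assumes that both sort orders are available in full. Storing them for every row takes quadratic space in general, and we make no claim about the truncated weight cache that Huang and Jebara use to save memory. As they point out, the messages in an actual run depend on the weights. The randomness hypothesis in Corollary 1 therefore remains a modeling assumption.
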